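\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}
\allowdisplaybreaks
\newcommand{\A}{\mathsf{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\supp}{\mathsf{supp}}
\newcommand{\negl}{\mathsf{negl}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}

\begin{document}

\title{Every Exponent from $1/2$ to $2/3$ Occurs for the Number of Support Points of the Capacity-Achieving Input of Smooth Multi-Detector Poisson Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a Poisson channel in which an input $x\in[0,1]$ drives $m$ photon counters with mean counts $\A f_1(x),\dots,\A f_m(x)$. The response $f$ is smooth, one-to-one and strictly positive, and its derivative does not vanish. In particular, the dark currents scale with $\A$. A scaling law proposed for general low-noise channels, and recently proved for the scalar Gaussian and Poisson channels, predicts that the number $N$ of support points of the optimal input has order $\A^{2/3}$.

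We show that this exponent is not universal. If $f$ lies in the Gevrey class of order $s\ge2$, then $N$ has order at least $\A^{s/(2s-1)}$. For $m\ge2$, explicit and arbitrarily small perturbations of any analytic response have exactly this order. Other smooth perturbations have $N=\A^{1/2+o(1)}$, which meets the entropy bound $N\ge\e^{C}$ in the exponent. Finally, for $m\ge2$, a smooth response that is typical in the sense of Baire obeys no power law.
\end{abstract}

\section{Introduction}
A receiver with $m$ photon counters and a scalar input is described by the probability mass function (pmf)
\begin{equation}
P_{Y|X}(y|x)=\prod_{j=1}^m\frac{(\A f_j(x))^{y_j}}{y_j!}\,\e^{-\A f_j(x)},\qquad x\in[0,1],\ y\in\mathbb N_0^m. \label{eq:channel}
\end{equation}
Here $f_j(x)$ is the rate at counter $j$, dark current included, and $\A$ is the pulse duration. We call $f:[0,1]\to(0,\infty)^m$ a \emph{regular response} if it is $C^\infty$ and one-to-one and $f'$ never vanishes. The choice $m=1$, $f(x)=x+\lambda$ with $\lambda>0$ gives the usual Poisson channel with amplitude constraint $\A$ and dark current $\lambda\A$.

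Let $P_{X^\star}$ be the capacity-achieving input, and write
\begin{equation}
C(\A)=\max_{P_X}I(X;Y),\qquad N(\A)=|\supp(P_{X^\star})|\in\mathbb N\cup\{\infty\}.
\end{equation}
We ask how $N(\A)$ grows when $f$ is fixed and $\A\to\infty$, and whether the growth is determined by the capacity.

\subsection{Background}
For a single counter, finiteness of the support was proved in \cite{shamai} by the method of \cite{smith}. At zero dark current, bounds of orders $\sqrt\A$ and $\A\log^2\A$ were found in \cite{dbs}. Barletta, Dytso and Shamai \cite{bds} lowered the upper bound to order $\A$ and allowed for dark current, by applying complex analysis directly to the optimality conditions. Their lower bound is $N\ge\e^{C}$. They also observed numerically that $C\approx0.7\log N$, and asked for the true order.

A slope of $3/4$ had been observed for other channels in \cite{mtam}. Abbott and Machta \cite{am} derived it heuristically as a general law of low-noise channels. For \eqref{eq:channel} it predicts $N\approx\A^{2/3}$. The law has since been confirmed in the classical cases. For the Gaussian channel, the lower bound is proved in \cite{fbd} and the exact asymptotics in \cite{fanG,li}. For the scalar Poisson channel with fixed dark current, \cite{fanP} proves $N\sim(81/(128\pi^2))^{1/3}\A^{2/3}$.

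These results leave open whether the exponent is common to all regular channels, as the leading behavior of the capacity is \cite{cb}. We show that it is not, and we find the smallest possible order of $N$ in each Gevrey class of order $s\ge2$.

\subsection{Organization}
Sec.~\ref{sec:prelim} collects the optimality conditions, derivative identities and a local Gaussian approximation. The theorem is stated in Sec.~\ref{sec:main} and proved in Sec.~\ref{sec:proofs}, with three technical steps deferred to the appendices. Sec.~\ref{sec:concl} lists open questions.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
Logarithms are natural, $|\cdot|$ is the maximum norm on vectors, and $\phi$ is the standard normal density. We write $\E[F;B]$ for $\E[F\mathbf 1_B]$. The letters $c$ and $K$ denote positive constants that may depend on the response but not on $\A$, and may change between occurrences. Throughout, $\A$ is large.

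The Gevrey class $G^s$ consists of the functions with $|F^{(l)}|\le K^{l+1}l!^s$ for all $l\ge0$. Thus $G^1$ is the real-analytic class, and the classes increase with $s$. We use the following standard facts \cite{rodino,komatsu}. The class $G^s$ is closed under products, composition and inversion of diffeomorphisms. For $s>1$ it contains cutoff functions. The Fourier coefficients of a periodic $G^s$ function are $O(\e^{-c|n|^{1/s}})$, with constants that depend only on $K$, $s$ and the period.

\subsection{KKT Equations}
Let $P_r$ be the product Poisson pmf with mean $\A r$, where $r\in(0,\infty)^m$, and let $P_{Y^\star}$ be the optimal output. Define
\begin{equation}
\cI(r)=D(P_r\|P_{Y^\star}),\qquad v(x)=C(\A)-\cI(f(x)).
\end{equation}
An optimal input exists by weak compactness. It is unique, because the optimal output is unique and determines the Laplace transform of $f(X^\star)$. The Karush--Kuhn--Tucker (KKT) conditions take their usual form \cite{kemperman,shamai}.
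\begin{lemma}\label{lem:kkt}
We have $v\ge0$ on $[0,1]$ and $v=0$ on $\supp(P_{X^\star})$.
\end{lemma}

\subsection{Estimation Theoretic Identities}
The next lemma is a vector form of \cite[Lem.~2]{bds}. Put $F=f(X^\star)$. Conditional expectations refer to the optimal input, and the outer expectation is over $Y\sim P_r$.
\begin{lemma}\label{lem:der}
We have
\begin{equation}
\partial_j\cI=\A\,\E\log\frac{r_j}{\E[F_j|Y]},\qquad
\partial_j\partial_l\cI=\frac{\A\delta_{jl}}{r_j}-\A^2\,\E\log\frac{\E[F_jF_l|Y]}{\E[F_j|Y]\,\E[F_l|Y]}. \label{eq:der}
\end{equation}
Moreover, $\cI$ is holomorphic on a fixed complex neighborhood of $f([0,1])$. There, $\cI$ and its derivatives of order at most three are bounded by $K\A^4\exp(K\A|\mathrm{Im}\,r|^2)$.
\end{lemma}
\begin{proof}
With $\Lambda(y)=\E\prod_jF_j^{y_j}\e^{-\A F_j}$,
\[
\cI(r)=\A\sum_j(r_j\log r_j-r_j)-\sum_yP_r(y)\log\Lambda(y).
\]
On a Poisson expectation, $\partial_j$ acts as $\A$ times the forward difference in $y_j$. This gives \eqref{eq:der}. Since $|\log\Lambda(y)|\le K(\A+|y|)$, the series is bounded for complex $r$ by $K\A\exp(\A\sum_j(|r_j|-\mathrm{Re}\,r_j))$. Cauchy's estimate with radius $\A^{-1/2}$ bounds the derivatives.
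\end{proof}

\subsection{A Local Gaussian Approximation}
Let $g(\theta)$, $\theta\in[0,\ell]$, be the curve $f$ parametrized by Fisher arc length, so that $\sum_jg_j'^2/g_j=1$. If $f\in G^s$, then $g\in G^s$. Set $t=\sqrt\A\,\theta\in[0,L]$, where $L=\sqrt\A\,\ell$. Write $p_t=P_{g(\theta)}$, with expectation $\E_t$, and
\[
z=\frac{Y-\A g(\theta)}{\sqrt\A},\qquad Z=\sum_jz_j\frac{g_j'(\theta)}{g_j(\theta)}.
\]
Each moment of $z$ is bounded, $\E_tZ=0$ and $\E_tZ^2=1$. With $\tau=w/\sqrt\A$, define $R$ by
\begin{align}
\log\frac{p_{t+w}}{p_t}&=\sqrt\A\sum_jz_j\log\frac{g_j(\theta+\tau)}{g_j(\theta)}
-\A\sum_j\Big[g_j(\theta+\tau)-g_j(\theta)-g_j(\theta)\log\frac{g_j(\theta+\tau)}{g_j(\theta)}\Big]\nonumber\\
&=Zw-\frac{w^2}2+R(w,z). \label{eq:llr}
\end{align}
The subtracted term in the first line is $D(p_t\|p_{t+w})$. By regularity it lies between $cw^2$ and $Kw^2$. Together with Taylor's formula this yields
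\begin{equation}
-K|z||w|-Kw^2\le\log\frac{p_{t+w}}{p_t}\le K|z||w|-cw^2,\qquad |R|\le K\frac{|z|w^2+|w|^3}{\sqrt\A}. \label{eq:llrb}
\end{equation}
For a signed measure $\sigma$ on $[0,L]$, and in the last definition a positive one, put
\[
q_\sigma=\int p_t\,\sigma(\dd t),\qquad \Gamma_\sigma=\frac{q_\sigma}{\sqrt{2\pi}\,\e^{Z^2/2}p_t},\qquad
V_\sigma(t)=\E_t\log\Gamma_\sigma=\E_t\log\frac{q_\sigma}{p_t}-\frac12\log(2\pi\e).
\]
Let $\mu$ be $\sqrt{2\pi\e}\,\e^{C(\A)}$ times the optimal input in the coordinate $t$. Lemma~\ref{lem:kkt} then reads
\begin{equation}
V_\mu\ge0\ \text{ on }[0,L],\qquad V_\mu=0\ \text{ on }\supp(\mu). \label{eq:kkt}
\end{equation}

Given $k$ with $\log\A\le k\le\A^{1/6}$, we call a quantity \emph{negligible}, written $\negl$, if it is uniformly $O(\e^{-ck^2})$. Multiplication by a power of $\A$ preserves this property. By the Chernoff bound, the event $|z|>k$ has negligible probability. By Cauchy--Schwarz, it contributes negligibly to the mean of any variable bounded by a polynomial in $\A+|Y|$. This applies to $\log\Gamma_\sigma$ whenever $\sigma\ge0$ has total mass in $[1,\A]$, because $|\log(p_{t'}/p_t)|\le K(\A+|Y|)$.

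\begin{lemma}\label{lem:local}
If $|\sigma|$ gives mass at most $K$ to each unit interval, then for $|z|\le k$,
\[
\Gamma_\sigma=\int_{-k}^k\phi(w)\,\e^{R(Z+w,z)}\,\sigma(t+Z+\dd w)+\negl.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:llrb}, there is $K_1$ such that $p_{t+w}/p_t\le\e^{-cw^2}$ for $|w|\ge K_1k$. For $|w|\le K_1k$, the ratio equals $\sqrt{2\pi}\e^{Z^2/2}\phi(w-Z)\e^R$ with $R$ bounded. Hence the region $|w-Z|>k$ contributes negligibly to $\Gamma_\sigma$.
\end{proof}

\section{Main Result and Discussion}\label{sec:main}
The extremal responses are built from lacunary series of Weierstrass type:
\begin{equation}
W_s(x)=\sum_{n\ge1}\e^{-\kappa_n}\cos(\Omega_nx),\qquad
(\kappa_n,\Omega_n)=\begin{cases}(Q^n,\,Q^{sn}),&2\le s<\infty,\\ (n!^2,\,2^{n^2}),&s=\infty.\end{cases} \label{eq:W}
\end{equation}
Here $Q\ge3$ is any number with $Q\ge Q_0\,s\log Q$, where $Q_0=\e^{4000}$. The constant is not optimized. We have $W_s\in G^s$ for finite $s$, and $W_\infty\in C^\infty$.

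\begin{theorem}\label{thm:main}
The following statements hold for the channel \eqref{eq:channel} as $\A\to\infty$ with the response fixed.
\begin{enumerate}[label=(\roman*)]
\item \emph{(Entropy Bound)} Every regular response has $C(\A)=\frac12\log\A+O(1)$, and hence $N(\A)\ge c\sqrt\A$.

\item \emph{(Lower Bound on the Number of Support Points)} Every regular response in $G^s$, $2\le s<\infty$, has
\begin{equation}
N(\A)\ge c\,\A^{\frac{s}{2s-1}}.
\end{equation}

\item \emph{(Responses with a Matching Upper Bound)} Let $m\ge2$ and $2\le s\le\infty$. Let $f_0$ be a real-analytic regular response. Let $u:[0,1]\to\R^m$ be real-analytic, with $u(x)$ and $f_0'(x)$ linearly independent for every $x$. For every sufficiently small $\varepsilon\ne0$, the response $f=f_0+\varepsilon W_su$ is regular and has
\begin{equation}
N(\A)=\Theta\big(\A^{\frac{s}{2s-1}}\big)\quad\text{if }s<\infty,\qquad N(\A)=\A^{\frac12+o(1)}\quad\text{if }s=\infty.
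\end{equation}

\item \emph{(Typical Smooth Responses)} Let $m\ge2$. On a residual set of regular responses in the $C^\infty$ topology,
\begin{equation}
\liminf_{\A\to\infty}\frac{\log N(\A)}{\log\A}=\frac12,\qquad\limsup_{\A\to\infty}\frac{\log N(\A)}{\log\A}\ge\frac23.
\end{equation}
\end{enumerate}
\end{theorem}

Part (i) is of a known type \cite{cb,bds} and is included for reference. For the responses in part (iii),
\begin{equation}
\lim_{\A\to\infty}\frac{C(\A)}{\log N(\A)}=1-\frac1{2s}.
\end{equation}
Thus the slope studied in \cite[Fig.~1]{bds} takes every value in $[3/4,1]$, each on a $C^\infty$-dense set of responses. For integer $\A$, the channel is equivalent to $\A$ independent samples from a smooth regular one-parameter model. The law of \cite{mtam,am} therefore fails in that class. Its lower bound $N\ge c\A^{2/3}$ holds throughout $G^s$, for $m\ge2$, if and only if $s\le2$.

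A simple example is $f(x)=(\lambda+x,\ \lambda+\varepsilon W_s(x))$ with $\lambda>0$. At $\varepsilon=0$ the second counter sees only dark current, and $N\ge c\A^{2/3}$. For $s>2$, an arbitrarily weak smooth ripple at that counter lowers the exponent.

We do not claim an upper bound for every response in $G^s$. The restriction $m\ge2$ in parts (iii) and (iv) is necessary, since a response with $m=1$ becomes linear after reparametrization.

The exponent comes from a balance between two small quantities. Placing about $k$ points per unit of $t$ leaves a ripple of size $\e^{-ck^2}$ in the KKT function. At the same frequency, a $G^s$ response can have a ripple of size $\exp(-c(k\sqrt\A)^{1/s})$. The two agree when $k$ has order $\A^{1/(4s-2)}$, and then $N$ has order $k\sqrt\A$.

As in \cite{bds}, our upper bound counts zeros of the KKT function without the oscillation theorem, although here that function need not be analytic. Our lower bound adapts the weighted flatness argument of \cite{fbd,fanG,fanP} and the deconvolution step of \cite{fbd}. Those works compare the optimal output with an explicit reference output. For \eqref{eq:channel} a reference has to be constructed, and its accuracy determines the exponent.

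\section{Proofs}\label{sec:proofs}
\subsection{On the Distribution of the Optimal Mass}
\begin{prop}\label{prop:mass}
For every regular response and every $t\in[0,L]$, we have $\mu([t,t+1])\le K$ and $\mu([t-K,t+K])\ge c$.
\end{prop}
\begin{proof}
Suppose a unit interval $B$ of positive mass contains the support point $t$. By \eqref{eq:kkt} and Jensen's inequality,
\[
0=V_\mu(t)\ge\log\mu(B)-\max_{t'\in B\cap[0,L]}D(p_t\|p_{t'})-\tfrac12\log(2\pi\e).
\]
This is the first bound. Now take $k=\log\A$. Lemma~\ref{lem:local} gives $\Gamma_\mu\le2(\phi*\mu)(t+Z)+\negl$ for $|z|\le k$. Since $V_\mu(t)\ge0$, Jensen's inequality yields $\E_t(\phi*\mu)(t+Z)\ge1/3$. By the first bound and Chebyshev's inequality, the mass at distance more than $d$ from $t$ contributes $O(d^{-2})$ to this expectation. A large fixed $d$ gives the second bound.
\end{proof}
The total mass of $\mu$ thus has order $\sqrt\A$. Since $C\le\log N$, part (i) follows.

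A second consequence is that $\cI$ is strictly convex across the curve wherever $v$ is nearly flat.
\begin{lemma}\label{lem:convex}
Let $f$ be regular, and let $u$ be continuous with $u(x)$ and $f'(x)$ linearly independent on $[0,1]$. At every $x$ with $|v''(x)|\le1$,
\[
u(x)^{\mathsf T}\,\nabla^2\cI(f(x))\,u(x)\ge c\A.
\]
\end{lemma}
\begin{proof}
This is shown in Appendix~\ref{app:convex}.
\end{proof}

\subsection{Upper Bound on the Number of Support Points}
Put $d_n=\kappa_n/\Omega_n$. Both sequences in \eqref{eq:W} satisfy $\log\Omega_n=o(\kappa_n)$ and, for large $n$,
\begin{equation}
d_{n+1}\le d_n/Q_0,\qquad\kappa_{n+1}\ge Q_0\,\kappa_n\log(\Omega_{n+1}/\Omega_n)\ge10\kappa_n. \label{eq:lac}
\end{equation}
Fix $\varepsilon\ne0$ so small that $f=f_0+\varepsilon W_su$ is regular and that $u$ and $f'$ are everywhere linearly independent.

\begin{prop}\label{prop:upper}
There is a constant $K_0$ with the following property. If $\A$ is large and $n$ is the least index with $\Omega_n^2\ge K_0\A\kappa_n$, then $v$ has at most $300\,\Omega_n$ zeros in $[0,1]$, counted with multiplicity.
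\end{prop}
\begin{proof}
Write $\kappa,\Omega,d$ for $\kappa_n,\Omega_n,d_n$. As $\A\to\infty$ we have $n\to\infty$, and both $\A$ and $\Omega$ are $\e^{o(\kappa)}$. It is enough to show that an interval $B\subset[0,1]$ of length $d/100$ contains fewer than $J=\lceil2\kappa\rceil$ zeros. Suppose that some such $B$ contains $J$ zeros.

\emph{Step 1: Analytic truncations.} Let $f^{[l]}$ be $f$ with $W_s$ replaced by its $l$-th partial sum, and let $v_l=C(\A)-\cI\circ f^{[l]}$. For large $l$ we have $d_l\le d_j$ for all $j\le l$. Within complex distance $d_l/2$ of $[0,1]$, the $j$-th term of the series and its derivative are then at most $\Omega_j\e^{-\kappa_j/2}$. So $f^{[l]}$ has a uniformly bounded derivative there, and $|\mathrm{Im}f^{[l]}(x)|\le K\,\mathrm{dist}(x,[0,1])$.

Note that $\A(Q_0d)^2\le Q_0^2\kappa/K_0$. By Lemma~\ref{lem:der}, we can choose $K_0$ so that, for $l\ge n-1$,
\begin{equation}
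|v_l|,\ |\nabla\cI(f^{[l]})\cdot u|\le\e^{\kappa/2}\quad\text{within distance }\tfrac12\min\{d_l,Q_0d\}\text{ of }[0,1]. \label{eq:strip}
\end{equation}
For $l>n$ we have $|f^{[l]}-f^{[l-1]}|\le K\e^{-\kappa_l/2}$ within distance $d_l/2$. The gradient bound in Lemma~\ref{lem:der} then gives $|v_l-v_{l-1}|\le K\e^{\kappa/2-\kappa_l/2}$ there.

\emph{Step 2: Many zeros make $v$ small.} By Cauchy's estimate, on $[0,1]$,
\[
\frac{|v^{(J)}|}{J!}\le\e^{\kappa/2}\Big(\frac2d\Big)^J\Big[1+K\sum_{l>n}\e^{-\kappa_l/2}\Big(\frac d{d_l}\Big)^J\Big]\le\e^{\kappa}\Big(\frac2d\Big)^J.
\]
The last step holds because \eqref{eq:lac} gives $J\log(d/d_l)\le3\kappa\log(\Omega_l/\Omega)\le6\kappa_l/Q_0$. By Rolle's theorem, $v^{(j)}$ has $J-j$ zeros in $B$. The interpolation remainder formula gives, on $B$,
\[
|v^{(j)}|\le\max|v^{(J)}|\,\frac{(d/100)^{J-j}}{(J-j)!}\le\e^\kappa\,50^{-J}(300\,\Omega)^j\le\e^{-5\kappa},\qquad j\le2.
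\]
In particular Lemma~\ref{lem:convex} applies, so $H_2:=u^{\mathsf T}\nabla^2\cI(f)u\ge c\A$ on $B$.

\emph{Step 3: The ripple cannot be cancelled.} Let $H_1=\nabla\cI(f^{[n-1]})\cdot u$. Taylor's formula and Lemma~\ref{lem:der} give, on $[0,1]$,
\begin{equation}
v=v_{n-1}-\varepsilon\e^{-\kappa}H_1\cos\Omega x-\tfrac12\varepsilon^2\e^{-2\kappa}H_2\cos^2\Omega x+O(\A^4\e^{-3\kappa}). \label{eq:ripple}
\end{equation}
Let $S$ be the shift by $\Delta=\pi/(2\Omega)$, let $p=\lfloor\kappa/1000\rfloor$, and set
\[
\mathcal T=\Big(\frac{(1-S)(1+S^2)}4\Big)^p=\sum_{j=0}^{3p}(-1)^jc_jS^j.
\]
The $c_j$ are nonnegative, and those of either parity sum to $1/2$. Choose a multiple $x_0$ of $\pi/\Omega$ with $[x_0,x_0+3p\Delta]\subset B$. At $x_0+j\Delta$, the factor $\cos^2\Omega x$ is $1$ for even $j$ and $0$ for odd $j$. Hence
\[
\mathcal T(H_2\cos^2\Omega x)(x_0)\ge c\A/2.
\]
Since $d_{n-1}\ge Q_0d$, \eqref{eq:strip} bounds the $p$-th derivatives of $v_{n-1}$ and $H_1$ by $\e^{\kappa/2}(2p/(Q_0d))^p$. Apply the factor $(1-S)^p$ to $v_{n-1}$, and use the identity $(1+S^2)^p(H_1\cos\Omega x)=\cos\Omega x\,(1-S^2)^pH_1$. Both $|\mathcal Tv_{n-1}(x_0)|$ and $|\mathcal T(H_1\cos\Omega x)(x_0)|$ are then at most
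\[
\e^{\kappa/2}\Big(\frac{4p\Delta}{Q_0d}\Big)^p\le\e^{\kappa/2}Q_0^{-p}\le\e^{-3\kappa}.
\]
Applying $\mathcal T$ to \eqref{eq:ripple} at $x_0$ and using Step~2 gives $c\varepsilon^2\A\e^{-2\kappa}\le K\A^4\e^{-3\kappa}$. This is false for large $\A$.
\end{proof}
For finite $s$ we have $\Omega_n^2/\kappa_n=\Omega_n^{2-1/s}$, so the least admissible index has $\Omega_n\le K\A^{s/(2s-1)}$. For $s=\infty$, both $\kappa_n$ and $\Omega_n/\Omega_{n-1}$ are $\Omega_n^{o(1)}$, so $\Omega_n=\A^{1/2+o(1)}$. With Lemma~\ref{lem:kkt}, this proves the upper bounds in part (iii). The lower bounds there follow from parts (i) and (ii).

\subsection{Lower Bound on the Number of Support Points}
Let $f\in G^s$ be regular, with $2\le s<\infty$. From now on,
\begin{equation}
k=\beta\A^{\frac1{4s-2}},\qquad J=\lfloor k^2\rfloor,\qquad\eta=\frac{k^3}{\sqrt\A}\le\beta^3,
\end{equation}
where $\beta>0$ is a small constant. The constants that multiply $\eta$ below do not depend on $\beta$. Put
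\[
\delta=\min\{\ell/8,1/2\},\qquad I=\{t:|t-L/2|\le\delta\sqrt\A\}.
\]

The first step is to find a positive density that almost satisfies the KKT equality on all of $I$.
\begin{prop}\label{prop:ref}
If $\beta$ is small enough, there is a real function $\rho=1+O(\eta)$ on $[0,L]$ such that $V_\rho$ is negligible on $I$.
\end{prop}
\begin{proof}
The construction is given in Appendix~\ref{app:ref}.
\end{proof}

The second step shows that the optimal input is close to $\rho$ after Gaussian smoothing. Define $\nu=\mu-\rho\,\dd t$ on $[0,L]$, and
\[
G=\phi*\nu,\qquad\omega(t)=\exp\big(-k^2(t-L/2)^2/\A\big).
\]
\begin{prop}\label{prop:flat}
If $\beta$ is small enough, there is $c_1>0$ such that $\|\omega G\|_{L^2(\R)}\le\e^{-c_1k^2}$.
\end{prop}
\begin{proof}
This is shown in Appendix~\ref{app:flat}.
\end{proof}

We now fix $\beta$ and bound the individual masses. A Gaussian integration gives
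\[
\int\e^{\im\xi w-w^2/4}\,\nu(t+\dd w)=\sqrt2\,\e^{\xi^2}\int\e^{2\im\xi w-w^2/2}\,G(t+w)\,\dd w.
\]
Let $I_0=\{t:|t-L/2|\le c_2\sqrt\A\}$, with $c_2$ small. For $t\in I_0$, Proposition~\ref{prop:flat} and Cauchy--Schwarz bound the right side by $K\exp(\xi^2-c_1k^2/2)$. This is negligible for $|\xi|\le k_1:=\sqrt{c_1}\,k/2$.

The Fej\'er kernel $\Phi(w)=(\sin(k_1w/2)/(k_1w/2))^2$ is an average of the functions $\e^{\im\xi w}$ with $|\xi|\le k_1$. It is nonnegative, equals $1$ at the origin, and has integral $2\pi/k_1$. Therefore
\[
\mu(\{t\})\le\int\Phi(w)\e^{-w^2/4}\mu(t+\dd w)\le\frac{4\pi}{k_1}+\negl\le\frac Kk,\qquad t\in I_0.
\]
By Proposition~\ref{prop:mass}, $\mu(I_0)\ge c\sqrt\A$. Hence $N(\A)\ge ck\sqrt\A$, which is part (ii).

\subsection{Typical Smooth Responses}
The regular responses form an open subset of $C^\infty([0,1];\R^m)$, and hence a Baire space. Fix $\A$. Mutual information is jointly continuous in $f$ and in the input law, so uniqueness makes $P_{X^\star}$ weakly continuous in $f$. It follows that $N(\A)$ is lower semicontinuous in $f$.

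By the series in the proof of Lemma~\ref{lem:der}, $v$ also depends continuously on $f$ in $C^\infty$. Let $N^+(\A)\ge N(\A)$ be the number of its zeros in $[0,1]$, counted with multiplicity. By Rolle's theorem, $N^+(\A)$ is upper semicontinuous in $f$. For each positive integer $j$, the sets
\[
\{f:N^+(\A)<\A^{\frac12+\frac1j}\text{ for some }\A>j\},\qquad\{f:N(\A)>\A^{\frac23-\frac1j}\text{ for some }\A>j\}
\]
are therefore open.

Polynomial responses are dense, and by part (ii) they lie in the second set. For $m\ge2$, each of them admits a field $u$ as in part (iii), namely a polynomial approximation to a unit normal field. Proposition~\ref{prop:upper} with $s=\infty$ then shows that the first set is dense. Intersecting over $j$ and using part (i) proves part (iv).

\section{Conclusion}\label{sec:concl}
For smooth multi-detector Poisson channels with dark currents proportional to $\A$, the capacity does not determine the order of the optimal support size. With at least two counters, the smallest order in the class $G^s$, $s\ge2$, is exactly $\A^{s/(2s-1)}$. Over all smooth responses, the exponent of the entropy bound cannot be improved.

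Two questions remain open. One is the smallest possible growth of $N\e^{-C}$ for a smooth response. The other is the corresponding result for vector inputs, where arc-length coordinates are not available.

\appendices
\section{Proof of Lemma~\ref{lem:convex}}\label{app:convex}
Let $t$ correspond to $x$, and let $T$ be the optimal input in the same coordinate. Proposition~\ref{prop:mass} and \eqref{eq:llrb} give $q_\mu/p_t\ge c\e^{-K|z|}$. Combining this with the upper bound in \eqref{eq:llrb},
\[
\E\big[|T-t|^3\,\big|\,Y\big]\le K(1+|z|)^3.
\]
Insert $F_j=g_j+g_j'(T-t)/\sqrt\A+O((T-t)^2/\A)$ into \eqref{eq:der}, and recall that $|T-t|\le L$. The arguments of the logarithms are bounded above and away from zero. Write $\langle a,b\rangle=\sum_ja_jb_j/g_j$ and $\sigma_t^2=\E_t\mathrm{Var}(T|Y)$. We obtain $|\nabla\cI|\le K\sqrt\A$ and
\[
a^{\mathsf T}\nabla^2\cI\,a=\A\big(\langle a,a\rangle-\sigma_t^2\langle a,g'\rangle^2\big)+O(\sqrt\A\,|a|^2).
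\]
Now $-v''=f'^{\mathsf T}\nabla^2\cI f'+\nabla\cI\cdot f''$ and $\langle g',g'\rangle=1$. So $|v''|\le1$ forces $\sigma_t^2=1+O(\A^{-1/2})$. Finally, $\langle u,u\rangle-\langle u,g'\rangle^2\ge c$ by linear independence and compactness. \hfill$\square$

\section{Proof of Proposition~\ref{prop:ref}}\label{app:ref}
Frequencies $\xi$ range over $\A^{-1/2}\mathbb Z$, so each $\e^{\im\xi t}$ is $2\pi$-periodic in $\theta$. We look for
\begin{equation}
\rho(t)=1+\sum_{|\xi|\le k}h_\xi\,\e^{\xi^2/2+\im\xi t},\qquad h_{-\xi}=\overline{h_\xi}. \label{eq:ansatz}
\end{equation}
We expand $V_\rho$ in powers of $h$, show that the coefficients are uniformly Gevrey in $\theta$, and solve for $h$ by contraction. Constants $B\ge B_1\ge2$ are chosen in Step~3, and $\beta$ is chosen last.

\emph{Step 1: Holomorphic dependence on the response.} Give the $\mathbb C^m$-valued polynomials of degree at most $J$ the norm
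\[
\|\varphi\|=\max_{j\le3}\ \max_{|\tau|\le r_0}|\varphi^{(j)}(\tau)|,\qquad r_0=2Bk/\sqrt\A.
\]
Let $\varphi_\theta(\tau)$ be the Taylor polynomial of $g(\theta+\tau)$ of degree $J$. We have $J^{s-1}r_0\le2B\beta^{2s-1}$, which is small. The Gevrey bounds on $g$ therefore show that $g(\theta+\tau)-\varphi_\theta(\tau)$ is negligible for $t\in I$ and real $|\tau|\le r_0$. They also give
\begin{equation}
\|\partial_\theta^l\varphi_\theta\|\le K^{l+1}l!^s\sum_{j\le J}(KJ^{s-1}r_0)^j\le K^{l+1}l!^s,\qquad l\ge0. \label{eq:jet}
\end{equation}

Let $\mathcal U$ be the neighborhood of $\{\varphi_\theta\}$ of a fixed small radius. We normalize $\varphi\in\mathcal U$ by replacing it with $\varphi(\cdot/\varsigma)$, where $\varsigma$ is the square root near $1$ of $\sum_j\varphi_j'(0)^2/\varphi_j(0)$. This operation is holomorphic and fixes each $\varphi_\theta$.

Define $Z$ and $R$ by the formulas leading to \eqref{eq:llr}, with the normalized $\varphi(\tau)$ in place of $g(\theta+\tau)$. They are holomorphic in $\varphi\in\mathcal U$ and in complex $|w|,|z|\le Bk$. On this domain, Taylor's formula gives $R=O(\eta)$. For $\varphi=\varphi_\theta$, $t\in I$ and real arguments, $Z$ is unchanged and $R$ changes negligibly.

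Let $b$ be holomorphic on $\mathcal U$ with $|b|\le1$. By Cauchy's estimate and polarization, its $j$-th differential at $\varphi_\theta$ has norm at most $K^jj!$. By \eqref{eq:jet} and Fa\`a di Bruno's formula, for $l\ge1$,
\[
\frac{|\partial_\theta^l\,b(\varphi_\theta)|}{l!}\le\sum_{j=1}^lK^j\sum_{\substack{l_1+\dots+l_j=l\\ l_1,\dots,l_j\ge1}}\ \prod_{n=1}^j\frac{\|\partial_\theta^{l_n}\varphi_\theta\|}{l_n!}\le K^l\,l!^{s-1}.
\]
These bounds do not depend on the degree $J$. Fix a real cutoff $\chi\in G^s$ that equals $1$ for $|\theta-\ell/2|\le\delta$ and is supported in $|\theta-\ell/2|<2\delta$. We regard $\chi b:=\chi(\theta)b(\varphi_\theta)$ as a $2\pi$-periodic function. There is then $a>0$, independent of $\A$ and of small $\beta$, such that for every bounded holomorphic $b$,
\begin{equation}
\|\chi b\|_\gamma\le K\sup_{\mathcal U}|b|,\quad\text{where}\quad\|H\|_\gamma=\sum_\xi|\widehat H(\xi)|\,\e^{\gamma(\xi)},\quad\gamma(\xi)=a|\sqrt\A\,\xi|^{1/s}. \label{eq:alg}
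\end{equation}
This norm is submultiplicative, because $\gamma$ is subadditive.

\emph{Step 2: One input frequency.} For $|\xi|\le k$ and complex $|z|\le B_1k$, set
\[
a_\xi(z)=\int_{-k}^k\phi(w)\,\e^{R(Z+\im\xi+w,z)}\,\dd w=1+O(\eta).
\]
Apply Lemma~\ref{lem:local} to the density $\e^{\im\xi t}$ and move the contour to $[-k,k]+\im\xi$. On the vertical sides, $|\phi(w)\e^{\im\xi w}|\le\phi(k)$, so these sides are negligible. The result is $\e^{\im\xi(t+Z)-\xi^2/2}a_\xi(z)+\negl$. Provided that $\sum|h_\xi|\e^{\xi^2/2}\le1/4$, we obtain for $t\in I$ and $|z|\le k$
\begin{equation}
\log\Gamma_\rho=\log a_0+\sum_{p\ge1}\frac{(-1)^{p-1}}p\Big(\sum_{|\xi|\le k}h_\xi\,\e^{\im\xi(t+Z)}\frac{a_\xi}{a_0}\Big)^p+\negl. \label{eq:logexp}
\end{equation}

\emph{Step 3: Averaging over the counts.} For normalized $\varphi$, put
\[
\mathcal M(\zeta)=\exp\sum_j\A\varphi_j(0)\Big(\e^{\zeta_j/\sqrt\A}-1-\frac{\zeta_j}{\sqrt\A}\Big),\qquad\zeta^\xi_j=\im\xi\,\frac{\varphi_j'(0)}{\varphi_j(0)}.
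\]
When $\varphi=\varphi_\theta$, this is the moment generating function of $z$, and $\partial^\alpha\mathcal M(\zeta^\xi)=\E_t[z^\alpha\e^{\im\xi Z}]$. For $\zeta=O(k)$ we have $\log\mathcal M(\zeta)=\frac12\sum_j\varphi_j(0)\zeta_j^2+O(\eta)$. Hence, for $|\xi|\le k$ and $|\zeta|\le2k$,
\[
\mathcal M(\zeta^\xi)=\e^{-\xi^2/2}(1+O(\eta)),\qquad|\mathcal M(\zeta^\xi+\zeta)|\le K\e^{-\xi^2/2+Kk|\zeta|}.
\]
For a multi-index $\alpha$ of total order $n\le2J$, Cauchy's estimate with radius $n/k$ gives
\begin{equation}
|\partial^\alpha\mathcal M(\zeta^\xi)|\le K\e^{-\xi^2/2}(K_2k)^n. \label{eq:mom}
\end{equation}
Here $K_2\ge1$ depends only on the response. Choose $B_1=2K_2$. Then choose $B\ge B_1$ so that $|Z|+100k\le Bk$ whenever $|z|\le B_1k$.

Let $H(z)$ be holomorphic and bounded by $1$ on the polydisc $|z|\le B_1k$, and let $H_J$ be its Taylor polynomial of total degree $J$. Its coefficients of order $n$ are at most $(B_1k)^{-n}$. Define
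\[
\mathcal L_\xi H=\e^{\xi^2/2}\,\big(H_J(\partial)\mathcal M\big)(\zeta^\xi).
\]
By \eqref{eq:mom}, $|\mathcal L_\xi H|\le K$. Also $\mathcal L_\xi1=1+O(\eta)$. If $H$ depends holomorphically on $\varphi$, so does $\mathcal L_\xi H$.

The difference $H-H_J$ is negligible on $|z|\le k$. Moreover, \eqref{eq:mom} with $\xi=0$ gives $\E_t|H_J|^2\le K$, so the contribution of $H_J$ on $|z|>k$ is negligible. Consequently, for $\varphi=\varphi_\theta$,
\begin{equation}
\E_t[\e^{\im\xi Z}H(z);|z|\le k]=\e^{-\xi^2/2}\mathcal L_\xi H+\negl. \label{eq:avg}
\end{equation}

\emph{Step 4: The contraction.} For small $\beta$ we have $\gamma(k)\ge sk^2$, or equivalently $\gamma'(k)\ge k$. Define
\[
\psi(\xi)=\gamma(\xi)-\xi^2/2\quad(|\xi|\le k),\qquad\psi(\xi)=\psi(k)\quad(|\xi|>k).
\]
The function $\psi$ is even, and it is concave and nondecreasing on $[0,\infty)$. It is therefore subadditive. Also $\psi(\xi)\ge\xi^2$ for $|\xi|\le k$.

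Let $\|h\|=\sum|h_\xi|\e^{\psi(\xi)}$, and suppose $\|h\|\le1/4$. Expand the powers in \eqref{eq:logexp}, writing $\xi=\xi_1+\dots+\xi_p$. By subadditivity, the terms with $|\xi|>k$ have total size at most $\e^{-\psi(k)}\sum_p(2\|h\|)^p$, which is negligible. To the other terms we apply \eqref{eq:avg}. The resulting coefficients are
\[
b_\emptyset=\mathcal L_0\log a_0,\qquad b_{\xi_1\dots\xi_p}=\mathcal L_\xi\prod_{j=1}^p\frac{a_{\xi_j}}{a_0}.
\]
On $\mathcal U$ they satisfy $b_\emptyset=O(\eta)$, $b_\xi=1+O(\eta)$ and $|b_{\xi_1\dots\xi_p}|\le K2^p$. Thus, on $I$,
\begin{equation}
V_\rho=\sum_{|\xi|\le k}h_\xi\e^{\im\xi t-\xi^2/2}+\mathcal R(h)+\negl, \label{eq:V}
\end{equation}
where $\mathcal R(h)$ is the periodic function
\begin{align*}
\mathcal R(h)={}&\chi b_\emptyset+\sum_{|\xi|\le k}h_\xi\e^{\im\xi t-\xi^2/2}\chi\,(b_\xi-1)\\
&+\sum_{p\ge2}\frac{(-1)^{p-1}}p\sum_{\xi_1,\dots,\xi_p:\,|\xi|\le k}h_{\xi_1}\cdots h_{\xi_p}\,\e^{\im\xi t-\xi^2/2}\,\chi b_{\xi_1\dots\xi_p}.
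\end{align*}
Since $\|\e^{\im\xi t-\xi^2/2}\|_\gamma=\e^{\psi(\xi)}\le\prod_j\e^{\psi(\xi_j)}$, the bound \eqref{eq:alg} gives
\[
\|\mathcal R(0)\|_\gamma\le K_3\eta,\qquad\|\mathcal R(h)-\mathcal R(h')\|_\gamma\le K(\eta+\|h\|+\|h'\|)\,\|h-h'\|.
\]
The linear map $H\mapsto(\e^{\xi^2/2}\widehat H(\xi))_{|\xi|\le k}$ has norm at most one from $\|\cdot\|_\gamma$ to $\|\cdot\|$. For small $\beta$, the map
\[
h\longmapsto\big(-\e^{\xi^2/2}\,\widehat{\mathcal R(h)}(\xi)\big)_{|\xi|\le k}
\]
is therefore a contraction of the ball $\|h\|\le2K_3\eta$. It preserves the symmetry in \eqref{eq:ansatz}, because reversing all frequencies conjugates each coefficient $b(\varphi_\theta)$.

At the fixed point, $\rho$ is real and $|\rho-1|\le\|h\|=O(\eta)$. In \eqref{eq:V}, all frequencies $|\xi|\le k$ cancel. The remaining ones contribute at most $\e^{-\gamma(k)}\|\mathcal R(h)\|_\gamma$, which is negligible. \hfill$\square$

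\section{Proof of Proposition~\ref{prop:flat}}\label{app:flat}
\emph{Step 1: A weighted form of the KKT conditions.} By \eqref{eq:kkt}, $\int\omega^2V_\mu\,\dd\nu=-\int\omega^2V_\mu\rho\,\dd t\le0$. The product $\omega^2V_\rho$ is negligible on $[0,L]$: on $I$ this is Proposition~\ref{prop:ref}, and off $I$ the weight is negligible while $|V_\rho|\le K\A$. Hence
\begin{equation}
\int_0^L\E_t\Big[\frac{q_{\omega^2\nu}}{q_\rho}\log\frac{q_\mu}{q_\rho}\Big]\rho(t)\,\dd t=\int\omega^2(V_\mu-V_\rho)\,\dd\nu\le\negl. \label{eq:wk}
\end{equation}
Since $|\partial_t\log p_t|\le K(\A+|Y|)$, both $p_t$ and $q_{|\nu|}$ are at most $K(\A+|Y|)q_\rho$. We may therefore restrict the left side of \eqref{eq:wk} to $|z|\le k$.

We may also restrict it to $t\in I$. Indeed, let $t\notin I$ and $|z|\le k$. The weight $\omega^2$ is negligible within distance $K_1k$ of $t$. As in Lemma~\ref{lem:local}, the other inputs contribute a negligible multiple of $p_t$ to $q_{\omega^2\nu}$.

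\emph{Step 2: Reduction to $G$.} Define $M\ge|G|$ by
\[
M(t)^2=\sum_{j\le J}(10k)^{-2j}\,G^{(j)}(t)^2.
\]
We have $|G(t+\im y)|\le K\e^{y^2/2}$. Cauchy's estimate with radius $\sqrt j$ shows that $M$ is bounded. We claim that if $H$ is holomorphic and $|H|\le1$ on $|w|\le100k$, then
\begin{equation}
\Big|\int_{-k}^k\phi(w)H(w)\,\nu(t+\dd w)\Big|\le KM(t)+\negl. \label{eq:transfer}
\end{equation}

Let $P$ be the Taylor polynomial of $H$ of degree $J$. Then $H-P$ is negligible on $[-k,k]$, and $|P(w)|\le2\e^{k|w|/50}$ on $\R$. Up to a negligible error, we may replace $H$ by $P$ and integrate over $\R$. The integral then equals $\widetilde P(\partial)G(t)$, where $\widetilde P(\zeta)=\int P(\zeta+w)\phi(w)\,\dd w$. This identity is immediate for Hermite polynomials and follows in general by linearity.

For $|\zeta|\le20k$ we have $|\widetilde P(\zeta)|\le\sum_{j\le J}((20k+\sqrt j)/(100k))^j\le2$. So the $j$-th coefficient of $\widetilde P$ is at most $2(20k)^{-j}$, and Cauchy--Schwarz gives \eqref{eq:transfer}.

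Now let $t\in I$ and $|z|\le k$, and put $\hat t=t+Z$. Use the holomorphic version of $R$ from Appendix~\ref{app:ref}. On $|w|\le100k$, both $\e^{R(Z+w,z)}$ and $\omega^2(\hat t+w)/\omega^2(\hat t)$ equal $1+O(\eta)$. Lemma~\ref{lem:local} and \eqref{eq:transfer} give
\[
\Gamma_\nu=G(\hat t)+O(\eta M(\hat t))+\negl,\qquad\Gamma_{\omega^2\nu}=\omega^2(\hat t)\big[G(\hat t)+O(\eta M(\hat t))\big]+\negl.
\]
By Proposition~\ref{prop:mass}, $\Gamma_\mu$ and $\Gamma_\rho$ lie between $c$ and $K$. Hence $\log(q_\mu/q_\rho)$ equals $\Gamma_\nu$ times a factor between $c$ and $K$. It follows that
\begin{equation}
\frac{q_{\omega^2\nu}}{q_\rho}\log\frac{q_\mu}{q_\rho}\ge\omega^2(\hat t)\big[cG(\hat t)^2-K\eta M(\hat t)^2\big]-\negl. \label{eq:point}
\end{equation}

\emph{Step 3: Derivative bounds.} Put $\mathcal E=\|\omega G\|_2+\e^{-k^2}$. By Plancherel's theorem and H\"older's inequality, the $L^2$ norm of $\omega G$ on the line $\mathrm{Im}\,t=y$ is log-convex in $y$. At $y=0$ it is at most $\mathcal E$. At $|y|=k$ it is at most $K\A^{1/4}\e^{k^2/2}\le\mathcal E\e^{2k^2}$. It is thus at most $\mathcal E\e^{2k|y|}$ for $|y|\le k$.

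For $t\in[0,L]$ and complex $|w|\le k$ we have $\omega(t)\le K|\omega(t+w)|$. Cauchy's formula with radius $j/(2k)$ therefore gives
\[
\|\omega G^{(j)}\|_{L^2[0,L]}\le Kj!\,(2k/j)^j\e^j\,\mathcal E\le K(6k)^j\mathcal E,\qquad1\le j\le J+1.
\]
Let $\Psi$ be either $\omega^2G^2$ or $\omega^2M^2$. Then
\begin{equation}
\int_0^L\Psi\le K\mathcal E^2,\qquad\int_0^L|\Psi'|\le Kk\,\mathcal E^2. \label{eq:bern}
\end{equation}

\emph{Step 4: Averaging.} By the Berry--Esseen theorem, the distribution function of $Z$ is within $K/\sqrt\A$ of the standard normal one. Since $\Psi$ is bounded and the tails beyond $k$ are negligible, integration by parts gives
\[
\E_t[\Psi(t+Z);|z|\le k]=(\phi*\Psi)(t)+O\Big(\frac1{\sqrt\A}\int_{t-k}^{t+k}|\Psi'|\Big)+\negl.
\]
By \eqref{eq:bern}, the integral of this expression over $t\in I$ is $\int_\R\Psi+O(k^2\mathcal E^2/\sqrt\A)+\negl$. Substituting \eqref{eq:point} into \eqref{eq:wk}, and using $1/2\le\rho\le2$, we find
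\[
c\,\|\omega G\|_2^2\le K\eta\,\mathcal E^2+\negl\le2K\eta\,\|\omega G\|_2^2+\negl.
\]
For small $\beta$, the first term on the right is absorbed by the left side. Hence $\|\omega G\|_2$ is negligible. \hfill$\square$

\end{document}
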